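\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\title{Optimal Estimation of Group Sizes in Non-Targeted Trials\\ with Finitely Many Effect Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A treatment offered to a mixed population may help one group, do nothing for a second, and harm a third. The effects in these hidden groups are known to be consistently estimable. We ask how accurately one can learn the \emph{sizes} of the groups. With $d\ge3$ uniformly distributed features, $\ell\ge3$ effect levels, and group boundaries of box-counting dimension $d-\rho$, the minimax error from $n$ subjects is, up to constants,
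\[
n^{-\rho u/(d(u-1)+\rho)},\qquad u=\ell-1+\frac{2\rho}{d-2\rho}.
\]
A near-linear time algorithm, {\bf SAC} (screen and count), attains this rate without knowing the levels or their number. For $\ell\ge4$ it is polynomially faster than the rates given by counting estimated labels and by higher-order $U$-statistics. For known outcome distributions we find the minimax rate of every weighted sum of group sizes. It is determined by two interpolation degrees on their convex hull. We also show that the gain over counting labels generally needs knowledge of the feature density.
\end{abstract}

\section{Introduction}

A trial is non-targeted when the treated population contains groups that respond differently and membership is not recorded. Mavroudeas, Magdon-Ismail, Bennett and Kuruzovich~\cite{pcm} model this with finitely many effect levels. Their pre-cluster and merge algorithm (PCM) consistently finds the number of levels, the effect at each level, and the level of almost every subject. A decision to deploy the treatment also depends on how many people it helps and how many it harms. We determine how well those numbers can be estimated.

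A subject has features $x\in[0,1)^d$, a hidden level $c=h(x)\in\{0,\dots,\ell-1\}$, and a record $y$. The record may be the pair (treatment, outcome). It may also be, as in~\cite{pcm}, an unbiased estimate of the individual treatment effect, whose mean in level $c$ is $\mu_c$. The function $h$ is unknown. Its only regularity is the boundary condition of~\cite{pcm}: in a grid of side $\varepsilon$, the cubes that contain more than one level have total volume $O(\varepsilon^\rho)$. Ordinary surfaces give $\rho=1$. We take $0<\rho\le1$ and $\rho<d/2$; the second condition is automatic when $d\ge3$. The targets are
\begin{equation}\label{eq:target}
\beta_c=\Prob[h(x)=c]\qquad\text{and}\qquad \theta=\sum_c g_c\beta_c,
\end{equation}
where $g_c\in[0,1]$ are given weights, not all equal. For example, $g_c=\mathbf 1[\mu_c<0]$ gives the fraction of the population that is harmed in expectation. There are three natural approaches.
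\begin{enumerate}[label=(\roman*)]
\item \emph{Label the subjects and count.} The analysis of PCM gives error $O(n^{-\rho/2d})$. Finer clusters give $n^{-\rho/d+o(1)}$. Below the spacing of the data, the labels cannot be learned.
\item \emph{Solve the mixing equation.} With two levels, $\E[y]=\beta_0\mu_0+\beta_1\mu_1$ determines the sizes. With three levels and binary records, a fine mixture of the outer levels looks exactly like the middle level to any single subject.
\item \emph{Use close neighbors.} Choose a polynomial $G$ of degree $k=\ell-1$ with $G(\mu_c)=g_c$, so that $\theta=\int G(\mu_{h(x)})\,dx$. Cut the feature space into $N\gg n$ cells and estimate the integral from the cells that happen to hold $k$ subjects. The error is $O(N^{-\rho/d}+\sqrt{N^{k-1}/n^k})$. The best $N$ gives the exponent $k\rho/(d(k-1)+2\rho)$.
\end{enumerate}
Approach (iii) is wasteful. Close $k$-tuples are scarce, and most of them fall in regions with a single level, where they add only noise. Close \emph{pairs} are far more common. Pairs cannot determine the composition of a mixed region, but they can certify that a region is hardly mixed at all.

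\paragraph{Our Contribution.}
We show that screening with pairs, and then counting with larger tuples, is optimal. All our rates are expressed through
\begin{equation}\label{eq:rate}
\omega=\frac{\rho}{d-2\rho},\qquad r(u)=\frac{\rho u}{d(u-1)+\rho}.
\end{equation}
The function $r$ decreases strictly from $r(1+\omega)=1/2$ to $r(\infty)=\rho/d$. ``Error'' means expected absolute error. The assumptions A1--A5 are stated in Section~\ref{sec:proofs}. The first result does not require knowledge of the record distributions.

\begin{theorem}\label{thm:main}
Assume A1--A4 and $\ell\ge3$, and let $u=\ell-1+2\omega$.
\begin{enumerate}[label=(\arabic*)]
\item Given only $d$ and $\rho$, SAC finds $\ell$ with probability $1-O(1/n)$ and estimates every $\beta_c$ with worst-case error $O(n^{-r(u)})$.
\item Fix any effects $-1<\mu_0<\dots<\mu_{\ell-1}<1$ and any level $c$. Every estimator of $\beta_c$ has worst-case error $\Omega(n^{-r(u)})$, even if the effects are known and $y\in\{-1,1\}$.
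\end{enumerate}
\end{theorem}

With $k=\ell-1$, the exponent $r(k+2\omega)$ equals the one in (iii) when $k=2$. It is strictly larger for every $k\ge3$.

Binary records are thus a hardest case. The second result finds the difficulty of the others. Let the record have law $P_c$ in level $c$. Represent these laws by vectors $v_c$ that satisfy exactly the same linear relations. For discrete records, take the probability vectors; Section~\ref{sec:proofs} gives a general construction. Let $F_c$ be the set of levels whose vectors lie in the smallest face of $\operatorname{conv}\{v_0,\dots,v_{\ell-1}\}$ containing $v_c$. These are the levels that can take part in a mixture imitating level $c$. Define two positive integers:
\begin{itemize}
\item $k$ is the least integer such that some polynomial $G$ of degree at most $k$ has $G(v_c)=g_c$ for all $c$;
\item $k_*$ is the least positive integer such that, for each $c$, some polynomial $G_c$ of degree at most $k_*$ has $G_c(v_{c'})=g_{c'}$ for all $c'\in F_c$.
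\end{itemize}
Neither depends on the representation.

\begin{theorem}\label{thm:geometry}
Under A1--A3 and A5, the minimax error for $\theta$ is $\Theta(n^{-r(u)})$, where
\begin{equation}\label{eq:u}
u=\begin{cases}k+\omega&\text{if }k_*=1,\\ \max\{k+\omega,\;k_*+2\omega\}&\text{if }k_*\ge2.\end{cases}
\end{equation}
In particular, error $O(n^{-1/2})$ is possible if and only if $k=1$.
\end{theorem}

For consistency, uniform features are only a convenience~\cite{pcm}. For the rate, knowing the density matters.

\begin{theorem}\label{thm:density}
In Theorem~\ref{thm:geometry}, replace the uniform feature density by an unknown density with values in $[1/2,2]$. The minimax error is then $\Theta(n^{-1/2})$ if $k=1$, and $n^{-\rho/d+o(1)}$ if $k\ge2$.
\end{theorem}

The fraction harmed is one value of the distribution function of the conditional average treatment effect. Munch and Gerds~\cite{mg} show that this function is not pathwise differentiable in smooth nonparametric models. They remark, without pursuing it, that finitely valued effects might behave better. Our theorems give the uniform rates in such a model. The box-counting class with $\rho=1$ appears in Castro, Willett and Nowak~\cite{cwn}, where the passive rate for the whole function is $n^{-1/d}$, up to logarithms, in squared loss. Their active method locates the boundary before refining it. Our screen has a similar purpose, but we cannot choose where to sample. Volumes can be estimated faster than sets when boundaries are smooth~\cite{kt,apr}, a structure we do not assume.

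Approach (iii) is the classical method for integral functionals~\cite{br,bm,rltv}. For three levels our exponent $2\rho/(2\rho+d)$ is the familiar one for a quadratic functional at smoothness $\rho/2$. The use of tuples to identify a mixture is studied in~\cite{vs}. Using one subsample to decide where a polynomial estimator is applied is familiar from entropy estimation~\cite{wy}. Our lower bound combines two known devices: moment-matching priors~\cite{lns}, and random fractal supports, which noise can hide when their dimension exceeds half the ambient one (see Lev, Peled and Peres~\cite{lpp} for the circle). To our knowledge, the exponents for higher degrees, their dependence on the faces $F_c$, and the matching constructions are new.

\section{Algorithm: Screen and Count for Subpopulation Sizes (SAC)}\label{sec:alg}

Put $s=\rho/d<1/2$ and $B=2^d$, so that $\omega=s/(1-2s)$. A \emph{depth-$j$ cube} $Q$ is a half-open dyadic cube of side $2^{-j}$ and volume $|Q|=B^{-j}$. A cube is \emph{pure} if $h$ is constant on it. The algorithm works with a vector $z$, computed from the record, for which $\E[z\mid x]=v_{h(x)}$. For Theorem~\ref{thm:main}(1) we simply use $z=y$ and $v_c=\mu_c$.

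We use three independent subsamples whose sizes are Poisson with mean $n/4$. They can be drawn from the $n$ subjects except with probability $e^{-\Omega(n)}$, in which case we output $0$. Constant factors in $n$ do not affect our rates, so in the algorithm and its analysis $n$ denotes the mean size of one subsample. There are four steps.

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\begin{enumerate}[label=\arabic*:,itemsep=2pt]
\item {\sc[calibrate]} Build counting and screening polynomials, using the first subsample if the effects are unknown.
\item {\sc[pre-cluster]} Cut the feature space into $N\gg n$ cells.
\item {\sc[screen]} On the second subsample, label the cubes that look pure, from coarse to fine. Do this once with single subjects and once with pairs.
\item {\sc[count]} On the third subsample, estimate each cell's contribution with the lowest-degree polynomial that its labels permit. Average over the cells.
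\end{enumerate}}}
\end{center}

\begin{enumerate}[label={\bf Step \arabic*.},wide=0pt,itemsep=5pt]
\item If the laws are known, take $G$ and $G_c$ from the definitions of $k$ and $k_*$. Let $W^{(1)}_c$ be an affine function that is $0$ at $v_{c'}$ for $c'\in F_c$ and at least $1$ at the other $v_{c'}$. It exists because every face of a polytope is exposed. Let $W^{(2)}_c(v)=\|v-v_c\|^2$.

If the effects are unknown, we use a coarse variant of PCM. Let $M$ be the least power of $B$ that is at least $e^{\sqrt{\log n}}$, and put $\delta=M/\sqrt n$. Average $y$ in each of the $M$ dyadic cubes of volume $1/M$. Keep an average if at least $M^{1-s/2}$ of the averages lie within $2\delta$ of it. Sort the kept averages and cut the list at every gap larger than $6\delta$. Let $\hat\ell$ be the number of blocks and $\hat\mu_c$ the smallest member of block $c$. Take $G$ and every $G_c$ to be the Lagrange polynomial through the points $(\hat\mu_c,g_c)$. Set $k=k_*=\max\{\hat\ell-1,2\}$, $W_c^{(1)}=0$ and $W_c^{(2)}(v)=(v-\hat\mu_c)^2$, and let each $F_c$ contain all levels. If any of this is undefined, output $0$.

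\item Define $u$ by~\eqref{eq:u}. Let $N=B^J$ be the least power of $B$ that is at least $n^{u/(u-1+s)}$. The depth-$J$ cubes are the \emph{cells}. Put
\[
\lambda=n/N,\qquad p_q=\Prob[\mathrm{Poisson}(\lambda)\ge q],\qquad n_q=Np_q .
\]
Thus $n_q$ is the expected number of cells holding at least $q$ subjects.

Let $W$ be a polynomial of degree at most $q$. Form $\widetilde W(z_1,\dots,z_q)$ by evaluating the factors of each monomial at different arguments. For a cell $R$, define
\[
\xi_R^{(q)}(W)=\widetilde W(z_1,\dots,z_q)/p_q
\]
from the first $q$ subjects in $R$. Set it to $0$ if $R$ has fewer than $q$ subjects.

\item For $q\in\{1,2\}$, let $L\ge0$ be the least integer for which $K_q=B^L$ is at least $N\lambda^{q(1+2\omega)}$. Put
\[
\gamma=\tfrac s2+\tfrac14,\qquad \tau=\sqrt{K_q/n_q},\qquad \tau_j=\tau B^{-\gamma(L-j)}\quad(0\le j\le L).
\]
Let $\widehat W_c(Q)$ be the average of $\xi_R^{(q)}(W_c^{(q)})$ over the cells $R\subseteq Q$. Start at the depth-$0$ cube. At a depth-$j$ cube $Q$, if $\min_c\widehat W_c(Q)\le\tau_j$, label all of $Q$ with a minimizing $c$. Otherwise visit its children if $j<L$, and label it $\star$ (undecided) if $j=L$. Call the resulting labeling $\hat h_q$. If $k_*=1$, skip the pair screen and set $\hat h_2\equiv\star$.

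\item Since $L\le J$, both labelings are constant on cells. Output $\hat\theta=N^{-1}\sum_R U_R$, clipped to $[0,1]$, where
\[
U_R=\begin{cases}
g_c&\text{if }\hat h_2(R)=c\ne\star,\\
\xi_R^{(k_*)}(G_c)&\text{if }\hat h_2(R)=\star\text{ and }\hat h_1(R)=c\ne\star,\\
\xi_R^{(k)}(G)&\text{otherwise.}
\end{cases}
\]
\end{enumerate}

Only occupied cells need to be stored, and the screening trees have $O(n)$ nodes. For fixed $d$ and $\ell$ the run time is $O(n\log n)$.

{\bf Note.} The thresholds use only that $s<\gamma<1/2$. The left inequality makes the cost of accepting mixed cubes summable over depths. The right inequality does the same for the cost of rejecting pure cubes. This is why no logarithm appears in the rate.

\section{Optimal Rates: Proofs of Theorems~\ref{thm:main}--\ref{thm:density}}\label{sec:proofs}

We first state the assumptions.
\begin{enumerate}[label={\bf A\arabic*.}]
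\item The pairs $(x_i,y_i)$ are i.i.d., $x_i$ is uniform on $[0,1)^d$, and $h$ is measurable.
\item Every level has size $\beta_c\ge\beta>0$.
\item Whenever $1/\varepsilon$ is an integer, the impure cubes in the grid of side $\varepsilon$ have total volume at most $\alpha\varepsilon^\rho$. Here $0<\rho\le1$ and $\rho<d/2$.
\item (Unknown laws.) The record is real, $\E[y\mid x]=\mu_{h(x)}$, $\mu_{c+1}-\mu_c\ge\kappa>0$, and $\E[e^{y^2/\sigma^2}\mid x]\le2$.
\item (Known laws.) Given $x$, the record has law $P_{h(x)}$. The laws $P_c$ are fixed, distinct and known, and their pairwise $\chi^2$-divergences are finite.
\end{enumerate}
Worst cases are taken with the parameters of these assumptions held fixed. All lower bounds, including those in Theorems~\ref{thm:geometry} and~\ref{thm:density}, assume that the class is not too small: $\alpha\ge\ell+4^d$ and $\beta<1/\ell$.

\paragraph{Discussion of Assumptions.}
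A1--A4 form the model of~\cite{pcm}, with concentration expressed as independence and a sub-Gaussian moment. Under A4 the noise law may vary with $x$. The divergence condition in A5 is needed only for lower bounds. It holds for records with a common finite support and for Gaussians with a common variance.

Under A5, put $\bar P=\sum_cP_c$, $\phi_c=dP_c/d\bar P$, $z=(\phi_c(y))_c$ and $v_c=\E_{P_c}[z]$. The vector $z$ is bounded and its coordinates sum to $1$. Every linear relation among the $P_c$ holds among the $v_c$. Conversely, if $\sum_cw_cv_c=0$, then taking the inner product with $w$ gives $\int(\sum_cw_c\phi_c)^2d\bar P=0$, so $\sum_cw_cP_c=0$. This is the representation promised in the introduction.

Throughout, $n$ is large. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters.

\subsection{The Upper Bounds}

We begin with what Step 1 delivers. Put $S_c^{(1)}=F_c$ and $S_c^{(2)}=\{c\}$. When the laws are known, put $\delta=0$.

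\begin{lemma}\label{lem:calibrate}
With probability $1-O(1/n)$, Step 1 has the right number of levels, its polynomials have coefficients bounded by $C$, and the following hold for a constant $\kappa_0>0$.
\begin{enumerate}[label=(\alph*)]
\item $|G(v_c)-g_c|\le C\delta$ for all $c$, and $|G_c(v_{c'})-g_{c'}|\le C\delta$ for $c'\in F_c$.
\item $W_c^{(q)}\ge0$ on $\operatorname{conv}\{v_0,\dots,v_{\ell-1}\}$, $\;W_c^{(q)}(v_c)\le\frac12n^{-1/2}$, and $W_c^{(q)}(v_{c'})\ge\kappa_0$ for $c'\notin S_c^{(q)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For known laws this holds by construction, so assume A4. By Chernoff bounds, each of the $M$ cubes has at least $n/2M$ subjects and each pure cube has an average within $\delta$ of its effect, except with probability $Me^{-n/8M}+2Me^{-M/C}=O(1/n)$.

Each level has at least $(\beta-\alpha M^{-s})M\ge M^{1-s/2}$ pure cubes, so their averages are kept. There are at most $\alpha M^{1-s}<M^{1-s/2}$ impure cubes. Hence every kept average is within $2\delta$ of a pure cube's average, and within $3\delta$ of some $\mu_c$. Since $12\delta<\kappa$, the blocks correspond to the levels and $|\hat\mu_c-\mu_c|\le3\delta$.

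By A4, $|\mu_c|\le\sigma$. The nodes $\hat\mu_c$ are therefore bounded and $\kappa/2$-separated, which bounds the coefficients and gives (a). Part (b) holds with $\kappa_0=\kappa^2/4$, because $9\delta^2=n^{-1+o(1)}$.
\end{proof}

From now on we condition on a first subsample for which Lemma~\ref{lem:calibrate} holds. The choice of $N$ makes $\lambda$ comparable to a negative power of $n$, and
\begin{equation}\label{eq:N}
N^{1-s}\lambda^u\asymp1,\qquad N^{-s}\asymp n^{-r(u)},\qquad n_q\asymp N\lambda^q,\qquad n_q\le n .
\end{equation}
We will use the identities $s(1+2\omega)=\omega$ and $(1-s)(1+2\omega)=1+\omega$. Whenever screen $q$ is run, $q(1+\omega)\le u$. Thus $(N\lambda^{q(1+2\omega)})^{1-s}=N^{1-s}\lambda^{q(1+\omega)}\gtrsim1$, and so $K_q\asymp N\lambda^{q(1+2\omega)}$. It follows that
\begin{equation}\label{eq:K}
K_q^{-s}\asymp N^{-s}\lambda^{-q\omega},\qquad \tau\asymp\lambda^{q\omega}.
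\end{equation}

Let $\bar v_R$ be the average of $v_{h(x)}$ over the cell $R$. For screen $q$, let $\overline W_c(Q)$ be the average of $W_c^{(q)}(\bar v_R)$ over the cells $R\subseteq Q$.

\begin{lemma}\label{lem:cells}
The statistics of different cells are independent. Each statistic used by SAC satisfies $\E[\xi_R^{(q)}(W)]=W(\bar v_R)$ and $\E[\xi_R^{(q)}(W)^2]\le C/p_q$. In screen $q$, $\operatorname{Var}\widehat W_c(Q)\le C/(n_q|Q|)$, and for $0<t\le1$,
\begin{equation}\label{eq:bern}
\Prob\big[|\widehat W_c(Q)-\overline W_c(Q)|\ge t\big]\le2\exp(-n_q|Q|t^2/C).
\end{equation}
\end{lemma}
\begin{proof}
Independence comes from Poisson sampling. Given that $R$ has at least $q$ subjects, $z_1,\dots,z_q$ are independent, with mean $\bar v_R$ and bounded second moments. This gives the moments and the variance.

For $q\le2$ we have $|\widetilde W|\le C(1+\sum_i\|z_i\|^2)$. So $X_R=p_q\xi_R^{(q)}(W)$ satisfies $\E|X_R|^i\le p_q\,i!\,C^i$. Bernstein's inequality~\cite[Section 2.8]{blm} states that if independent variables satisfy $\sum_R\E|X_R|^i\le i!Vb^{i-2}/2$ for all $i\ge2$, then their sum deviates from its mean by $t'$ or more with probability at most $2\exp(-t'^2/(2V+2bt'))$. Take $V=Cn_q|Q|$, $b=C$ and $t'=tn_q|Q|$.
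\end{proof}

A pure cell of level $c'$ is \emph{mislabeled} by screen $q$ if it receives a label $c\ne\star$ with $c'\notin S_c^{(q)}$. The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:screen}
If screen $q$ is run, then $\E\vol\{\hat h_q=\star\}\lesssim K_q^{-s}$, and the expected volume of mislabeled cells is $O(N^{-s})$.
\end{lemma}
\begin{proof}
For a depth-$j$ cube $Q$,
\begin{equation}\label{eq:snr}
n_q|Q|\tau_j^2=B^{(1-2\gamma)(L-j)}\ge1 .
\end{equation}
In particular $\tau_j\ge n^{-1/2}$. Also $\tau_j\le\tau\to0$ by~\eqref{eq:K}.

\emph{Undecided cubes.} The impure depth-$L$ cubes have volume at most $\alpha K_q^{-s}$. A pure depth-$L$ cube is undecided only if the largest pure dyadic cube containing it failed its test. The maximal pure cubes of depth $j$ have impure parents, so their total volume is at most $\alpha B^{-s(j-1)}$. If such a cube has level $c$, then $\overline W_c(Q)\le\tau_j/2$ by Lemma~\ref{lem:calibrate}(b). We bound its failure probability by~\eqref{eq:bern} and~\eqref{eq:snr}. With $i=L-j$,
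\[
\E\vol\{\hat h_q=\star\}\le\alpha K_q^{-s}+2\alpha B^sK_q^{-s}\sum_{i\ge0}B^{si}\exp\big(-B^{(1-2\gamma)i}/C\big)\lesssim K_q^{-s},
\]
since $\gamma<1/2$.

\emph{Labels given to impure cubes.} Suppose a depth-$j$ cube $Q$ receives label $c$. By Lemma~\ref{lem:calibrate}(b), the mislabeled cells inside it have volume at most
\[
\frac{|Q|\,\overline W_c(Q)}{\kappa_0}\le\frac{|Q|}{\kappa_0}\Big(\tau_j+\sum_{c'}|\widehat W_{c'}(Q)-\overline W_{c'}(Q)|\Big).
\]
The right side is defined whether or not $Q$ is visited. Its expectation is at most $C|Q|\tau_j$, by Lemma~\ref{lem:cells} and~\eqref{eq:snr}. Summing over all impure cubes gives at most
\[
C\sum_{j=0}^LB^{-sj}\tau_j\le CK_q^{-s}\tau\sum_{i\ge0}B^{-(\gamma-s)i}\lesssim N^{-s},
\]
by $\gamma>s$ and~\eqref{eq:K}.

\emph{Labels given to pure cubes.} A wrong label $c$ requires $\widehat W_c(Q)\le\tau\le\kappa_0/2$ while $\overline W_c(Q)\ge\kappa_0$. Since $n_q|Q|\ge\tau^{-2}$, this has probability at most $2\ell\exp(-\tau^{-2}/C)$. There are $O(\log n)$ depths and $\tau$ is polynomially small. The total contribution is therefore smaller than every power of $1/n$.
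\end{proof}

\begin{lemma}\label{lem:upper}
$\E|\hat\theta-\theta|\lesssim N^{-s}+\delta$.
\end{lemma}
\begin{proof}
Clipping can only help, so we ignore it. Condition on the second subsample. If $R$ is a pure cell of level $c'$ that neither screen mislabels, then $|\E U_R-g_{c'}|\le C\delta$ in each of the three cases of Step 4. For every other cell, $|\E U_R|\le C$. By A3 and Lemma~\ref{lem:screen}, the absolute conditional bias has expectation $O(\delta+N^{-s})$.

By Lemma~\ref{lem:cells}, the conditional variance is at most
\[
C\Big(\frac{\vol\{\hat h_1=\star\}}{n_k}+\frac{\vol\{\hat h_2=\star\}}{n_{k_*}}\Big).
\]
By Lemma~\ref{lem:screen}, \eqref{eq:N} and~\eqref{eq:K}, the first term has expectation of order at most
\[
\frac{K_1^{-s}}{n_k}\asymp\frac{N^{-2s}}{N^{1-s}\lambda^{k+\omega}}\lesssim N^{-2s},
\]
because $k+\omega\le u$. If $k_*\ge2$, the second term is bounded in the same way, using $k_*+2\omega\le u$. If $k_*=1$, it is $O(1/n)$, which is $O(N^{-2s})$ because $r(u)\le1/2$.
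\end{proof}

The exceptional event in Lemma~\ref{lem:calibrate} adds $O(1/n)$ to the error. Taking $\delta=0$ proves the upper bound in Theorem~\ref{thm:geometry}. For Theorem~\ref{thm:main}(1), take $g$ to be the indicator of a level. There $r(u)<1/2$, so $\delta=n^{-1/2+o(1)}$ is negligible.

\subsection{The Lower Bounds}

We alter a small random set of cells inside one background level $c_0$. The set is fixed down to the scale at which a screen could find it, and is a random fractal below that scale.

To cover Theorem~\ref{thm:density} as well, an altered cell may change its density along with its level. Fix a finite set of \emph{types}. Type $i$ has a level $c_i$ and a density weight $a_i\in[1,3/2]$. Suppose that two distributions $\pi^+,\pi^-$ on the types and integers $q\in\{1,2\}$ and $m\ge q$ satisfy the following.
\begin{enumerate}[label=(M\arabic*)]
\item Every polynomial in $a_iv_{c_i}$ of degree less than $m$ has the same mean under $\pi^+$ and $\pi^-$.
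\item The means of $a_i$ agree, and the means of $a_ig_{c_i}$ differ by some $\Delta>0$.
\item If $q=2$, then $\sum_i\pi_i^\pm a_iP_{c_i}=P_{c_0}$.
\end{enumerate}

\begin{lemma}\label{lem:lower}
Under A5 and (M1)--(M3), every estimator of $\theta$ has error $\Omega(n^{-r(m+q\omega)})$ on some instance that satisfies A2 and A3 and has feature density in $[1/2,2]$. If all $a_i=1$, the density can be taken uniform.
\end{lemma}

We prove this through a construction and three further lemmas. We reset the notation $u,N,\lambda,L$. Let $u=m+q\omega$. Let $\eta\in(0,1)$ and $A\ge1$ be constants to be chosen; $C$ will not depend on them. Let $N=B^J$ be the least power of $B$ that is at least $An^{u/(u-1+s)}$, and put
\begin{equation}\label{eq:zeta}
\lambda=2n/N\to0,\qquad \zeta=N^{1-s}\lambda^u\le2^uA^{-(u-1+s)} .
\end{equation}

\paragraph{The construction.}
Let $h_0$ cut the feature space into $\ell$ equal slabs along the first coordinate. Fix a dyadic cube of constant depth $j_0$ inside slab $c_0$. From it we grow a tree that keeps
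\[
T_j=B^{\lfloor(1-s)(j-j_0)\rfloor}\asymp B^{(1-s)j}
\]
cubes at depth $j$, for $j_0\le j\le J$. If $T_{j+1}=BT_j$, every kept cube keeps all its children (a \emph{full} step). Otherwise $T_{j+1}=T_j$, and every kept cube keeps one child (a \emph{thin} step). Down to a depth $L\in[j_0,J]$, chosen below, these choices are fixed. After depth $L$ they are uniform and independent.

The $T_L$ kept cubes of depth $L$ are the \emph{hosts}. Each host is independently \emph{active} with probability $1-\eta$. Each kept depth-$J$ cell in an active host is altered: it gets an independent type $i$ from $\pi^\pm$, and on it we set $h=c_i$ and $a(x)=a_i$. Elsewhere $h=h_0$ and $a(x)=1$. The feature density is $a(x)/\int a$. This defines two priors, one for each sign. The altered volume is at most
\[
\nu=T_J/N\asymp N^{-s}.
\]

\begin{lemma}\label{lem:valid}
Every instance drawn from either prior satisfies A2 and A3 and has density in $[1/2,2]$.
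\end{lemma}
\begin{proof}
The density bound is immediate. A2 holds because $\beta_c=1/\ell+O(\nu)$. For A3, the grid cubes that are impure for $h_0$ have volume at most $(\ell-1)\varepsilon\le(\ell-1)\varepsilon^\rho$. We bound the volume of the other impure cubes by $4^d\varepsilon^\rho$. Write $\varepsilon_J=2^{-J}$.

If $\varepsilon\ge\varepsilon_J$, choose $j\le J$ with $2^{-j}\le\varepsilon<2^{1-j}$. The altered cells lie in at most $2^{j(d-\rho)}$ cubes of depth $j$, and each of these meets at most $2^d$ grid cubes. The volume is at most $2^d\varepsilon^d(2/\varepsilon)^{d-\rho}\le4^d\varepsilon^\rho$.

If $\varepsilon<\varepsilon_J$, a newly impure grid cube meets an altered cell without being contained in it. For one cell, such cubes have volume at most $2d(3\varepsilon_J)^{d-1}\varepsilon$. There are at most $\varepsilon_J^{\rho-d}$ altered cells. The total is at most $2d\,3^{d-1}\varepsilon_J^{\rho-1}\varepsilon\le4^d\varepsilon^\rho$, since $\rho\le1$.
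\end{proof}

Grow two independent trees in the same host, and let $Z_j$ be the number of depth-$j$ cubes kept by both. Then $Z_L=1$. A full step gives $Z_{j+1}=BZ_j$, and a thin step gives $Z_{j+1}\sim\mathrm{Binomial}(Z_j,1/B)$. Hence $\bar Z_j=\E Z_j=(T_j/T_L)^2B^{-(j-L)}$, and
\begin{equation}\label{eq:overlap}
B^{-2}\le \bar Z_j/B^{(1-2s)(j-L)}\le B^2 .
\end{equation}
Since $s<1/2$, we have $\sum_j1/\bar Z_j\le\Sigma$, where $\Sigma=B^2/(1-B^{2s-1})$.

\begin{lemma}\label{lem:overlap}
For every choice of $L$, $\;\E\exp\big(Z_J/(2\Sigma\bar Z_J)\big)\le e$.
\end{lemma}
\begin{proof}
Let $Y_j=Z_j/\bar Z_j$. For $0\le t\le\bar Z_{j+1}$,
\[
\E[e^{tY_{j+1}}\mid Z_j]\le\exp\big(t(1+t/\bar Z_{j+1})Y_j\big).
\]
At a full step this is clear, because $Y_{j+1}=Y_j$. At a thin step the left side is at most $\exp(Z_j(e^{t/\bar Z_{j+1}}-1)/B)$. Now use $B\bar Z_{j+1}=\bar Z_j$ and $e^x-1\le x+x^2$ on $[0,1]$.

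Define $t_j$ by $1/t_j=2\Sigma-\sum_{i=j+1}^J1/\bar Z_i$. Then $t_j\le1/\Sigma\le\min\{1,\bar Z_j\}$, and
\[
t_j=\frac{t_{j+1}}{1-t_{j+1}/\bar Z_{j+1}}\ge t_{j+1}(1+t_{j+1}/\bar Z_{j+1}).
\]
So $\E e^{t_jY_j}$ is nonincreasing in $j$, and $\E e^{t_JY_J}\le e^{t_L}\le e$.
\end{proof}

Let the data be a Poisson process with intensity $2n\,a(x)\,dx\,P_{h(x)}(dy)$. Write $\mathbb Q^\pm$ for its law averaged over each prior.

\begin{lemma}\label{lem:tv}
For a suitable $L$, $\;\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)^2\le (C/\eta)\big(\zeta+\zeta^{1/(1+\omega)}\big)$.
\end{lemma}
\begin{proof}
\emph{One cell.} Let $\E_0$ denote expectation when nothing is altered. Put
\[
f_i=a_i\,dP_{c_i}/dP_{c_0},\qquad \Gamma_{ii'}=\int(f_i-1)(f_{i'}-1)\,dP_{c_0}.
\]
These numbers are finite by A5. A cell of type $i$ has likelihood ratio $\Lambda_i=e^{-\lambda(a_i-1)}\prod f_i(y)$, with the product over the records in the cell. Summing over the Poisson count gives $\E_0\Lambda_i=1$ and $\E_0\Lambda_i\Lambda_{i'}=e^{\lambda\Gamma_{ii'}}$. Define
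\[
\Phi_{+-}=\sum_{i,i'}\pi_i^+\pi_{i'}^-e^{\lambda\Gamma_{ii'}},
\]
and define $\Phi_{++}$ and $\Phi_{--}$ likewise.

For fixed $i'$, the number $\Gamma_{ii'}=a_i\int(f_{i'}-1)\,dP_{c_i}-(a_{i'}-1)$ is an affine function of $a_iv_{c_i}$, because the $v_c$ and the $P_c$ satisfy the same linear relations. By (M1) and the symmetry of $\Gamma$, the Taylor series in $\lambda$ of the three $\Phi$'s agree below order $m$. If $q=2$, then (M3) gives $\sum_i\pi_i^\pm f_i=1$, so their linear terms vanish. Thus, for a constant $C_1$ and $\lambda\le1$, all three lie in $(0,1+C_1\lambda^q]$, and any two differ by at most $C_1\lambda^m$.

\emph{One host.} Let $\Psi^\pm$ be the likelihood ratio of an active host, averaged over its tree and types. In a product of two such ratios, a cell kept by only one tree contributes a factor of mean $1$. Therefore
\[
\E_0(\Psi^+-\Psi^-)^2=\E\big[\Phi_{++}^{Z_J}+\Phi_{--}^{Z_J}-2\Phi_{+-}^{Z_J}\big]\le2C_1\lambda^m\,\E\big[Z_Je^{C_1\lambda^qZ_J}\big].
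\]
Recall that $\bar Z_J$ depends on $L$. Choose the least $L\in[j_0,J]$ for which $C_1\lambda^q\le1/(4\Sigma\bar Z_J)$. Such an $L$ exists, since $L=J$ gives $\bar Z_J=1$. Using $Z_J\le4\Sigma\bar Z_J\exp(Z_J/(4\Sigma\bar Z_J))$ and Lemma~\ref{lem:overlap}, we get
\[
\E_0(\Psi^+-\Psi^-)^2\le C\lambda^m\bar Z_J .
\]
Put $K=B^L$. Either $L=j_0$, or the defining inequality fails at $L-1$. By~\eqref{eq:overlap}, in both cases
\begin{equation}\label{eq:Klower}
K\le C\big(1+N\lambda^{q(1+2\omega)}\big).
\end{equation}

\emph{All hosts.} The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products and is at least $\mathrm{TV}^2$. Under $\mathbb Q^\pm$ the hosts are independent. The data outside them are independent of the hosts and have the same law for both signs. A host has likelihood ratio $\eta+(1-\eta)\Psi^\pm\ge\eta$, so it contributes at most $\E_0(\Psi^+-\Psi^-)^2/(4\eta)$ to $H^2$. By~\eqref{eq:overlap} and~\eqref{eq:Klower},
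\[
H^2(\mathbb Q^+,\mathbb Q^-)\le\frac C\eta\,T_L\lambda^m\bar Z_J\le\frac C\eta\,\lambda^mN^{1-2s}K^s\le\frac C\eta\big(\lambda^mN^{1-2s}+\zeta\big).
\]
Finally, $q\le m$ gives $u\le m(1+\omega)$. Hence $\lambda^mN^{1-2s}\le\lambda^{u/(1+\omega)}N^{1-2s}=\zeta^{1/(1+\omega)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\theta_0$ be the target when nothing is altered, and put $b_i=a_i(g_{c_i}-\theta_0)-(g_{c_0}-\theta_0)$. Since $\int a=1+O(\nu)$,
\[
\theta-\theta_0=\frac{\int a(x)(g_{h(x)}-\theta_0)\,dx}{\int a(x)\,dx}=\frac1N\sum_{R\text{ altered}}b_{i(R)}+O(\nu^2),
\]
where $i(R)$ is the type of $R$. Put $\theta^\pm=\theta_0+\nu\sum_i\pi_i^\pm b_i$. By (M2), $|\theta^+-\theta^-|=\Delta\nu$. All hosts keep equally many cells, the expected fraction of inactive hosts is $\eta$, and the types are independent. So, under each prior,
\[
\E_\pm|\theta-\theta^\pm|\le C\nu\big(\eta+T_J^{-1/2}+\nu\big).
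\]
Choose $\eta$ so that this is at most $\Delta\nu/8$ for large $n$. Then choose $A$ so that $\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\le1/2$, using~\eqref{eq:zeta} and Lemma~\ref{lem:tv}. Every estimator satisfies
\[
\E_+|\hat\theta-\theta^+|+\E_-|\hat\theta-\theta^-|\ge\Delta\nu\int\min(d\mathbb Q^+,d\mathbb Q^-)\ge\Delta\nu/2 .
\]
Its average error under one of the priors is therefore at least $\Delta\nu/8=\Omega(n^{-r(u)})$.

Given its size, the Poisson sample is i.i.d.\ from the instance. It has at least $n$ subjects except with probability $e^{-\Omega(n)}$. An estimator for $n$ subjects, clipped to $[0,1]$, can thus be run on it at an exponentially small extra cost. So the bound holds for fixed $n$ too.
\end{proof}

It remains to choose the types. We use one fact from linear algebra. If a function on a finite set is not the restriction of a polynomial of degree less than $m$, then some vector $w$ is orthogonal to all such polynomials and not to the function. In particular $\sum_iw_i=0$. If $\pi$ is a strictly positive distribution on the set, then $\pi^\pm=\pi\pm tw$ are distributions for small $t>0$.

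\begin{proof}[Lower bound in Theorem~\ref{thm:geometry}]
Take all $a_i=1$. First let the types be all the levels, with $\pi$ uniform, any $c_0$, $m=k$ and $q=1$. The definition of $k$ provides $w$, and Lemma~\ref{lem:lower} gives $\Omega(n^{-r(k+\omega)})$.

If $k_*\ge2$, choose $c_0$ so that $g$ cannot be interpolated on $F_{c_0}$ in degree less than $k_*$. Let the types be the levels in $F_{c_0}$. The point $v_{c_0}$ is in the relative interior of their convex hull, so $v_{c_0}=\sum_{c\in F_{c_0}}\pi_cv_c$ for a strictly positive $\pi$. Take $m=k_*$. Since $m\ge2$, we have $\sum_cw_cv_c=0$, so (M3) holds. Lemma~\ref{lem:lower} with $q=2$ gives $\Omega(n^{-r(k_*+2\omega)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The laws on $\{-1,1\}$ with means $\mu_c$ satisfy A5 and are $\ell$ distinct points on a line. A polynomial interpolating the indicator of one level has $\ell-1$ roots on that line and is not zero there, so $k=\ell-1$. Since $\ell\ge3$, level $1$ is interior and $F_1$ contains every level. Thus $k_*=\ell-1\ge2$, and Theorem~\ref{thm:geometry} applies.
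\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
If $k=1$, the sample mean of $G(z_i)$ is unbiased for every density and has error $O(n^{-1/2})$. Theorem~\ref{thm:geometry} gives the matching lower bound.

Let $k\ge2$. For the upper bound, use a dyadic grid of $M\asymp n/\log^2n$ cubes. Label each cube by the $v_c$ nearest to its average of $z$, and average $g_{\text{label}}$ over the subjects. By Chernoff and Hoeffding bounds, all pure cubes are labeled correctly except with probability $Cn\exp(-\log^2n/C)$. The expected fraction of subjects in impure cubes is at most $2\alpha M^{-s}$. The error is thus $O(M^{-s}+n^{-1/2})=n^{-s+o(1)}$.

For the lower bound, fix any $m\ge2$. Let the types be all pairs $(c,a)$, with $a$ in a fixed $m$-point subset of $[1,3/2]$. Suppose a polynomial $V$ of degree less than $m$ had $V(av_c)=ag_c$ for all types. For each $c$, the two sides would be identical polynomials in $a$. Comparing linear terms would express $g_c$ as a linear function of $v_c$, contradicting $k\ge2$. So there are distributions $\pi^\pm$ satisfying (M1) under which $ag_c$ has different means. The means of $a$ agree, because $a$ is the sum of the coordinates of $av_c$. Lemma~\ref{lem:lower} with $q=1$ gives $\Omega(n^{-r(m+\omega)})$. This holds for every $m$, and $r(m+\omega)\to s$.
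\end{proof}

\section{Demonstration on Simple Trials}

We evaluate the theorems for three features and $\rho=1$, so that $\omega=1$ and $r(u)=u/(3u-2)$. All numbers below are exponents from the bounds, not simulation results.

{\bf Binary effect estimates.} Suppose treatment $t\in\{0,1\}$ is assigned by a fair coin and the outcome $Y$ is in $\{0,1\}$. Then $y=(2t-1)(2Y-1)\in\{-1,1\}$ is an unbiased estimate of the treatment effect. By Theorem~\ref{thm:main}, the optimal exponent from these records is $(\ell+1)/(3\ell+1)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Levels&PCM labels&Finer labels&Tuples, no screen&{\bf SAC} (optimal)\\
\midrule
3&$1/6$&$1/3$&$2/5$&$\mathbf{2/5}$\\
4&$1/6$&$1/3$&$3/8$&$\mathbf{5/13}$\\
5&$1/6$&$1/3$&$4/11$&$\mathbf{3/8}$\\
\bottomrule
\end{tabular}
\end{center}
The fraction harmed has the same exponent, provided some levels are harmed and some are not. Indeed, by Rolle's theorem the derivative of its interpolating polynomial has at least $\ell-2$ roots, so again $k=k_*=\ell-1$.

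{\bf Four levels, both arms recorded.} With the record $(t,Y)$, a level is a point in $(0,1)^2$, given by its success probabilities under control and under treatment. Suppose these four points are known and we want the size of one level. If they are the vertices of a convex quadrilateral, then $k=2$ and $k_*=1$, and the exponent is $3/7$. If one lies inside the triangle of the others, then $k=k_*=2$, and it falls to $2/5$. If all four are collinear, as when the control success rate is constant, then $k=k_*=3$, and it falls to $5/13$.

{\bf Gaussian records.} Gaussian laws with a common variance and distinct means are linearly independent. When they are known, $k=1$ and the exponent is $1/2$ for any number of levels. The slower rates therefore cannot be seen with the Gaussian outcomes simulated in~\cite{pcm}.

\section{Conclusion}

With uniform features, group sizes can be estimated polynomially faster than the rate $n^{-\rho/d}$ obtained by counting labels. Each obstacle to estimation contributes a term $m+q\omega$ to the rate, and the largest term decides. Here $m$ is the number of close neighbors needed to measure a mixture of levels, and $q\in\{1,2\}$ is the number needed to notice it. Nothing in the argument is specific to treatment effects. It applies to the level-set volumes of any regression function with finite range under the same assumptions.

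SAC uses the boundary exponent $\rho$, and we have not studied adaptation to it. Our hardest instances are fractal, which the box-counting condition permits, so smooth boundaries may allow faster rates. The rate for a feature density that is unknown but smooth lies between those of Theorems~\ref{thm:geometry} and~\ref{thm:density}, and remains to be determined.

\end{document}
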